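# Necessary and Sufficient Conditions for Minimax Theorems Stable under Convex-Concave Perturbations

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $h(x,y)$ be proper, lower semicontinuous and convex in $x$, concave in $y$, and bounded above in $y$ for some $x$. Let $L$ be a linear map into a Banach space $Z$. Assuming that $x$ lies in a Fréchet space or that $Z$ is finite dimensional, we characterize when the minimax equality with attained supremum survives the addition of each continuous convex-concave function $f(x,Ly)$. The characterization consists of a closedness condition and a weak compactness condition on a lifted union of epigraphs of conjugates. The case $Z=\{0\}$ gives the globally stable minimax theorem of Gwinner, Jeyakumar and Lee. For real-valued, lower-upper semicontinuous $h$ on closed convex subsets of Banach spaces, we also characterize stability of the equality without attainment. Applications include robust Lagrangian duality, a Farkas lemma and a converse of the Kneser–Fan theorem.

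**Key words:** *stable minimax theorems, convex-concave perturbations, closedness condition, weak compactness, Farkas lemma*

**Mathematics Subject Classification:** *49K35, 46A50, 90C25*

## 1 Introduction

A minimax theorem asserts that the lower and upper values of a bi-function $h$ on $A\times B$ coincide. In optimization one also wants the outer supremum to be attained, because it supplies the multipliers, and one wants the conclusion to survive changes of the data.

Suppose that $h$ is proper, lower semicontinuous and convex in $x$, concave in $y$, and that $\sup_y h(\hat x,y)<+\infty$ for some $\hat x$. Gwinner, Jeyakumar and Lee [5, Theorem 3.1] proved that

$$\inf_{x\in A}\sup_{y\in B}\,[f(x)+h(x,y)]=\max_{y\in B}\inf_{x\in A}\,[f(x)+h(x,y)] \tag{1.1}$$

holds for each continuous convex $f$ if and only if $\bigcup_{y\in B}\operatorname{epi}(h(\cdot,y))^*$ is $w^*$-closed. For linear $f$ this goes back to Levine and Pomerol [11]; see also [6]. Later work relaxed the convexity and semicontinuity assumptions [1, 2, 4], and treated zero duality gaps [8] and robust programs [9]. In these characterizations the perturbation depends on $x$ alone. Sums of two saddle functions were studied in finite dimensions by McLinden [12], building on Rockafellar [15]. We know of no earlier characterization of stability under all continuous convex-concave perturbations.

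Here we give such a characterization. Fix a linear map $L$ from the space of the variable $y$ into a Banach space $Z$. We determine exactly when

$$\inf_{x\in A}\sup_{y\in B}\,[f(x,Ly)+h(x,y)]=\max_{y\in B}\inf_{x\in A}\,[f(x,Ly)+h(x,y)] \tag{1.2}$$

holds for each continuous convex-concave $f$, and exactly when it holds for each such $f$ whose left-hand side is less than $+\infty$ (Theorems 3.1 and 3.2). We call the first property *joint stability*. We assume that $x$ lies in a Fréchet space or that $\dim Z<\infty$, and an example shows that this assumption cannot simply be dropped. The choice $Z=\{0\}$ recovers the theorem of [5] in an arbitrary locally convex space, while $L=\mathrm{id}$ admits all continuous convex-concave perturbations. Joint stability cannot be tested on separated perturbations, even on $\mathbb R\times\mathbb R$.

For real-valued, lower-upper semicontinuous $h$ on closed convex subsets of Banach spaces, with $L=\mathrm{id}$, we also settle the problem with "sup" in place of "max" (Theorem 3.3). One consequence is that every continuous convex-concave function on the product space has a saddle value on $A\times B$ if and only if $A$ or $B$ is weakly compact. The closest earlier converse is that of Simons [18], where the function is the duality pairing and the second set varies. Here both sets are fixed.

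## 2 Preliminaries

Throughout, $X$ is a real Hausdorff locally convex space, $Y$ is a real linear space, $Z$ is a real Banach space and $L:Y\to Z$ is linear. The sets $A\subset X$ and $B\subset Y$ are nonempty and convex, and $A$ is closed. The function $h:A\times B\to\mathbb R\cup\{+\infty\}$ is proper, lower semicontinuous and convex in $x$, and concave in $y$. We put $h(x,y)=+\infty$ for $x\notin A$.

Let $\mathcal S$ be the set of continuous functions $f:X\times Z\to\mathbb R$ that are convex in $x$ and concave in $z$. For $f\in\mathcal S$ write

$$h_f(x,y)=f(x,Ly)+h(x,y),\qquad H_f(x)=\sup_{y\in B}h_f(x,y),\qquad \alpha(f)=\inf_{x\in X}H_f(x).$$

Let $\mathcal A(X)$ be the space of continuous affine functions on $X$, with the topology of pointwise convergence. The linear part of $a\in\mathcal A(X)$ is denoted by $\nabla a$. Define

$$E=\{(a,Ly)\mid y\in B,\ a\in\mathcal A(X),\ a\le h(\cdot,y)\},$$

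$$F=\{(x,b)\in X\times\mathcal A(Z)\mid h(x,y)\le b(Ly)\text{ for all }y\in B\}.$$

Identifying $a=\langle u,\cdot\rangle-r$ with $(u,r)$ turns $\mathcal A(X)$ into $X^*\times\mathbb R$ with the $w^*$-topology, and gives

$$E=\bigcup_{y\in B}\operatorname{epi}(h(\cdot,y))^*\times\{Ly\}.$$

**We assume throughout that $F\neq\emptyset$**, and we fix $(\hat x,\hat b)\in F$. This holds, with $\hat b$ constant, if $\sup_y h(\hat x,y)<+\infty$.

In $\mathcal A(X)\times Z$ we give $Z$ its weak topology. Closures of convex sets are unchanged if the norm topology is used instead. For $e=(a,z)\in\mathcal A(X)\times Z$ and $m=(x,b)\in X\times\mathcal A(Z)$, put $\pi(e)=z$ and $\pi(m)=x$, and define the *slack*

$$\sigma(e,m)=b(z)-a(x).$$

It is affine in each argument. For each $f\in\mathcal S$,

$$\sigma(e,m)=[b(z)+f(x,z)]-[a(x)+f(x,z)]. \tag{2.1}$$

A *weight* is a function $p=c+q$, where $c\ge1$ and $q$ is a continuous seminorm on $X$. A set $K\subset\mathcal A(X)\times Z$ is *tame* if it is convex and, for some weight $p$,

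$$|a(x)|\le p(x)(1+\|z\|)\qquad((a,z)\in K,\ x\in X).$$

A set $M\subset X\times\mathcal A(Z)$ is *tame* if it is convex and, for some weight $p$,

$$|b(z)|\le p(x)(1+\|z\|)\qquad((x,b)\in M,\ z\in Z).$$

For normed $X$, a tame set $K$ is just a convex set on which $\|u\|+|r|\le C(1+\|z\|)$ for some $C$.

We use the following known results.

* **Sandwich theorem** (Hahn–Banach; see [19]). Let $\psi$ be a continuous convex function on a locally convex space $V$. If $D\subset V\times\mathbb R$ is convex and $t\le\psi(w)$ for all $(w,t)\in D$, then some continuous affine $\ell\le\psi$ satisfies $t\le\ell(w)$ on $D$.
* **Krein–Šmulian theorem** [17, IV.6.4]. A convex subset of the dual of a Fréchet space is $w^*$-closed if its intersection with the polar of each neighbourhood of $0$ is $w^*$-closed.
* **Saint Raymond's form of James' theorem** ([16]; see also [14]). If $\psi:Z\to\mathbb R\cup\{+\infty\}$ is proper and $\psi-v$ attains its minimum for each $v\in Z^*$, then the sublevel sets of $\psi$ are relatively weakly compact.
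* **Kneser–Fan theorem** [3]. The minimax equality holds for a real convex-concave function on a product of convex sets if the second set is compact and the function is upper semicontinuous on it.

We also need an elementary estimate. Let $\psi$ be a real convex function and $q$ a seminorm, with $\psi(w_0)\ge-N$ and with $\psi(w)\le N$ whenever $q(w-w_0)\le1$. Then, for all $w$,

$$\psi(w)\ge-N-2Nq(w-w_0),\quad\text{and}\quad|\psi(w)|\le N+2Nq(w-w_0)\ \text{ if $\psi$ is affine}. \tag{2.2}$$

Indeed, for $t>q(w-w_0)$ convexity gives $\psi(w)-\psi(w_0)\ge t\,[\psi(w_0)-\psi(w_0-(w-w_0)/t)]\ge-2Nt$.

**Lemma 2.1.** *Let $f\in\mathcal S$.*

(a) *The sets $E$ and $F$ are nonempty and convex, and $\sigma\ge0$ on $\operatorname{cl}E\times F$.*

(b) *$H_f(x)=\sup\{a(x)+f(x,z)\mid(a,z)\in\operatorname{cl}E\}$ for each $x\in X$.*

(c) *If $\psi$ is continuous and convex on $Z$ and $h_f(x,\cdot)\le\psi\circ L$ on $B$, then $b+f(x,\cdot)\le\psi$ for some $b$ with $(x,b)\in F$. If $h_f(\cdot,y)\ge\gamma\in\mathbb R$, then $a+f(\cdot,Ly)\ge\gamma$ for some $a$ with $(a,Ly)\in E$.*

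(d) *For each weight $p$ and each $r\ge1$, the sets*

$$K(f,p)=\{(a,z)\in\operatorname{cl}E\mid a+f(\cdot,z)\ge-p\},$$

$$M(f,r)=\{(x,b)\in F\mid b+f(x,\cdot)\le r(1+\|\cdot\|)\}$$

*are tame, and $K(f,p)$ is closed.*

*Proof.* Each $h(\cdot,y)$ is the supremum of its continuous affine minorants. Together with the convexity assumptions and the continuity of $f$, this gives (a) and (b). For (c), apply the sandwich theorem to $\{(Ly,t)\mid y\in B,\ t\le h(x,y)\}$ and $\psi-f(x,\cdot)$, and to the hypograph of $-h(\cdot,y)$ and $f(\cdot,Ly)-\gamma$.

The sets in (d) are convex. The first is closed because $f(x,\cdot)$ is weakly upper semicontinuous. Since $f$ is bounded near $(\hat x,0)$, estimate (2.2) applied to $-f(x,\cdot)$ gives a neighbourhood $U$ of $\hat x$ and a constant $C$ such that

$$f(x,z)\le C(1+\|z\|)\qquad(x\in U,\ z\in Z). \tag{2.3}$$

Shrink $U$ so that $p$ is bounded on it. For a suitable $C'$ and all $(a,z)\in K(f,p)$, we then have $-a\le C'(1+\|z\|)$ on $U$ and $-a(\hat x)\ge-\hat b(z)\ge-C'(1+\|z\|)$. By (2.2), $K(f,p)$ is tame.

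Next fix $(a_0,z_0)\in E$. By (2.2) applied to $f(\cdot,z)$, there are a weight $p_1$ and a ball around $z_0$ such that $f(\cdot,z)\ge-p_1$ for $z$ in that ball. So, for a suitable weight $p_2$ and all $(x,b)\in M(f,r)$, we have $b\le p_2(x)$ on the ball and $b(z_0)\ge a_0(x)\ge-p_2(x)$. By (2.2), $M(f,r)$ is tame. □

The next lemma produces the perturbations that we need. For the related problem of interpolating finite data by convex-concave functions in Euclidean spaces, see [10].

**Lemma 2.2.** *Let $K\subset\mathcal A(X)\times Z$ and $M\subset X\times\mathcal A(Z)$ be tame, possibly empty, with $\sigma\ge0$ on $K\times M$. Then there is $f\in\mathcal S$ such that*

$$a\le f(\cdot,z)\ \text{ for }(a,z)\in K,\qquad f(x,\cdot)\le b\ \text{ for }(x,b)\in M.$$

*Proof.* Let $p=c+q$ be a weight that serves for both sets.

Fix $x\in X$. The sandwich theorem gives an affine $\ell\le p(x)(1+\|\cdot\|)$ with $a(x)\le\ell(z)$ for all $(a,z)\in K$. Here $\ell(0)\le p(x)$ and $\|\nabla\ell\|\le p(x)$. Put $b_x=\nabla\ell+p(x)^2$, so that $b_x\ge\ell$.

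Fix $z\in Z$ and let $s=1+\|z\|$. In the same way there is an affine $\ell'\ge-sp$ with $\ell'(x)\le b(z)$ for all $(x,b)\in M$. Here $\ell'(0)\ge-sc$ and $|\nabla\ell'|\le sq$. Put $a_z=\nabla\ell'-cs^2$, so that $a_z\le\ell'$.

For all $x$ and $z$ we have

$$b_x(z)-a_z(x)\ge p(x)^2-2sp(x)+s^2\ge0.$$

Hence $\sigma\ge0$ on $K'\times M'$, where

$$K'=\operatorname{co}\big(K\cup\{(a_z,z)\mid z\in Z\}\big),\qquad M'=M\cup\{(x,b_x)\mid x\in X\}.$$

Define $f(x,z)=\sup\{a(x)\mid(a,z)\in K'\}$. This function is convex in $x$, concave in $z$, and satisfies the required inequalities. Since $a_z(x)\le f(x,z)\le b_x(z)$, it is bounded on each set $\{q(x)\le R,\ \|z\|\le R\}$. By convexity and concavity it is then uniformly Lipschitz in each variable on these sets, with respect to $q$ and the norm. Thus $f$ is continuous. □

The last lemma is a form of James' sequential criterion [7].

**Lemma 2.3.** *Let $(x_n)$ be a bounded sequence without weak cluster points in a Banach space $X$. After passing to a subsequence, there is a bounded sequence $(\xi_k)$ in $X^*$, having $0$ as a $w^*$-cluster point, such that $\xi_k(x_n)\ge1$ for $k\le n$ and $\xi_k(x_n)=0$ for $k>n$.*

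*Proof.* Let $x^{**}\in X^{**}$ be a $w^*$-cluster point of $(x_n)$. Its distance $\delta$ from $X$ is positive. At step $k$, choose $\xi_k$ vanishing on the $k-1$ terms already selected, with $x^{**}(\xi_k)=2$ and $\|\xi_k\|\le3/\delta$. Then select a later term at which $\xi_1,\dots,\xi_k$ are all at least $1$. Any $w^*$-cluster point of $(\xi_k)$ vanishes on the selected terms. Subtract one such point from every $\xi_k$. □

## 3 Jointly Stable Minimax Theorems

Call $e\in\operatorname{cl}E$ *tamely supported* if $\inf_{m\in M}\sigma(e,m)=0$ for some tame $M\subset F$. Consider the following conditions on $h$ and $L$.

* **(C)** Each tamely supported point of $\operatorname{cl}E$ belongs to $E$.
* **(W)** For each tame $K\subset\operatorname{cl}E$, the set $\pi(K)$ is relatively weakly compact.
* **(W₀)** For each tame $K\subset\operatorname{cl}E$ on which $\sigma(\cdot,m)$ is bounded for some $m\in F$, the set $\pi(K)$ is relatively weakly compact.

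**Theorem 3.1 (Jointly Stable Minimax Theorem).** *Let $h$ and $L$ be as in Section 2, with $F\ne\emptyset$. Assume that $X$ is a Fréchet space or that $\dim Z<\infty$. Then* (i) *and* (ii) *below are equivalent:*

(i) *(C) and (W) hold;*

(ii) *the equality (1.2) holds for each $f\in\mathcal S$.*

*Likewise,* (i₀) *and* (ii₀) *are equivalent:*

(i₀) *(C) and (W₀) hold;*

(ii₀) *the equality (1.2) holds for each $f\in\mathcal S$ with $\alpha(f)<+\infty$.*

*Proof.* Suppose that (i) or (i₀) holds, and let $f\in\mathcal S$. Under (i₀) assume that $\alpha(f)<+\infty$. In that case Lemma 2.1(c) and (2.1) give $m_1=(x_1,b_1)\in F$ and $t_1\in\mathbb R$ such that

$$0\le\sigma((a,z),m_1)\le t_1-[a(x_1)+f(x_1,z)]\qquad((a,z)\in\operatorname{cl}E). \tag{3.1}$$

In particular, $\sigma(\cdot,m_1)$ is bounded on each $K(f,p)$. So under either hypothesis $\pi(K(f,p))$ is relatively weakly compact. By tameness and the Alaoglu–Bourbaki theorem, each $K(f,p)$ is compact.

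Define

$$G=\{\ell\in\mathcal A(X)\mid\ell\le a+f(\cdot,z)\text{ for some }(a,z)\in\operatorname{cl}E\},$$

and call such a pair $(a,z)$ a *witness* for $\ell$. The set $G$ is nonempty and convex, and it is stable under subtraction of positive constants. By Lemma 2.1(b), its pointwise supremum is $H_f$.

*Step 1: $G$ is closed.* Let $(\ell_i)$ be a net in $G$ converging to $\ell$, with witnesses $e_i=(a_i,z_i)$. Any cluster point of $(e_i)$ is a witness for $\ell$, because $f(x,\cdot)$ is weakly upper semicontinuous. So it suffices to find a cluster point.

If $X$ is a Fréchet space, the Krein–Šmulian theorem for $X\times\mathbb R$ lets us assume that $|\ell_i|\le p$ for one weight $p$. Then $(e_i)$ lies in the compact set $K(f,p)$.

Suppose instead that $\dim Z<\infty$. Put $g_i=\ell_i-a_i\le f(\cdot,z_i)$. Eventually $g_i(\hat x)\ge\ell(\hat x)-1-\hat b(z_i)$. By (2.3) and (2.2), eventually $|g_i|\le(1+\|z_i\|)p$ for one weight $p$. If $(z_i)$ has a bounded subnet, then $(g_i,z_i)$ has a cluster point, and so does $(e_i)$.

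Otherwise $\|z_i\|\to\infty$, and along a subnet $e_i/\|z_i\|\to e_\infty=(a_\infty,z_\infty)$ with $\|z_\infty\|=1$. Fix $e_0\in E$. For $t\ge0$ and $\lambda_i=t/\|z_i\|$,

$$e_0+te_\infty=\lim_i\,[(1-\lambda_i)e_0+\lambda_ie_i]\in\operatorname{cl}E.$$

Since $z_\infty\ne0$, this ray is tame and has unbounded projection, contrary to (W). Under (i₀), the numbers $\sigma(e_i,m_1)$ are eventually bounded by (3.1). Hence $\sigma(\cdot,m_1)$ is constant on the ray, contrary to (W₀).

*Step 2: $H_f$ is proper, and $G$ contains all its continuous affine minorants.* If $\ell\notin G$, separation gives $x\in X$ and $s\ge0$ such that the functional $\Lambda(g)=s\,g(0)+\nabla g(x)$ satisfies $\Lambda(\ell)>\sup_G\Lambda$. If $s>0$, this says that $\ell(x/s)>H_f(x/s)$.

Suppose that $H_f\equiv+\infty$. Then $s=0$ for every $\ell\notin G$. So the complement of $G$, and hence $G$ itself, is invariant under addition of constants. Take $\ell\in G$ and a weight $p\ge|\ell|$. The witnesses for $\ell+n$, $n\in\mathbb N$, lie in $K(f,p)$. But $a(\hat x)+f(\hat x,z)$ is bounded above on this compact set, a contradiction.

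Thus $H_f$ is finite at some point. Adding to $\Lambda$ a small positive multiple of the evaluation at that point, we can always arrange that $s>0$. Hence no $\ell\notin G$ is a minorant of $H_f$.

*Step 3: the maximum is attained.* If $\alpha(f)=-\infty$, every $y\in B$ attains it. Otherwise $\alpha=\alpha(f)$ is finite, and by Step 2 the constant function $\alpha$ has a witness $e=(a,z)$.

For $\varepsilon\in(0,1]$, Lemma 2.1(c) gives $m=(x,b)\in F$ with $b+f(x,\cdot)\le\alpha+\varepsilon$. This point lies in the tame set $M(f,|\alpha|+1)$, and $\sigma(e,m)\le\varepsilon$ by (2.1). So $e$ is tamely supported. By (C), there is $y\in B$ with $Ly=z$ and $a\le h(\cdot,y)$. Then $h_f(\cdot,y)\ge\alpha$, which proves (1.2).

We turn to the converse implications.

*Step 4: (ii₀) implies (C).* Let $e=(a,z_0)\in\operatorname{cl}E$. Let $M\subset F$ be tame, with weight $c+q$, and suppose that $\inf_M\sigma(e,\cdot)=0$. Put $U=\{w\in X\mid q(w)\le1\}$. The set

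$$\big\{\big(x+w,\ b(z_0)-b-a(x+w)\big)\ \big|\ (x,b)\in M,\ w\in U\big\}$$

is tame, and each of its points has slack $0$ against $(-a,z_0)$. Lemma 2.2 gives $f\in\mathcal S$ with $f(\cdot,z_0)\ge-a$ and

$$f(x+w,z)\le b(z_0)-b(z)-a(x+w)\qquad((x,b)\in M,\ w\in U,\ z\in Z). \tag{3.2}$$

Taking $w=0$ gives $H_f(x)\le\sigma(e,(x,b))$ on $M$. Hence $\alpha(f)\le0$.

Let $f_1(x,z)=f(x,z)-\|z-z_0\|$. Then $\alpha(f_1)\le0$, while $\alpha(f_1)\ge0$ by Lemma 2.1(b). By (ii₀), some $y\in B$ satisfies

$$\|Ly-z_0\|=\inf_xh_f(x,y)\le\alpha(f)\le0.$$

So $Ly=z_0$ and $h_f(\cdot,y)\ge0$. Lemma 2.1(c) gives $(a',z_0)\in E$ with $a'\ge-f(\cdot,z_0)$.

Put $\ell=a'-a$ and take $m=(x,b)\in M$. By (3.2), $\ell\ge0$ on $x+U$. Also $a'(x)\le b(z_0)$. Therefore

$$\sup_U|\nabla\ell|\le\ell(x)\le\sigma(e,m).$$

The right-hand side can be made arbitrarily small. So $\nabla\ell=0$, and then $\ell=0$. Thus $e=(a',z_0)\in E$.

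*Step 5: (ii) implies (W), and (ii₀) implies (W₀).* Let $K\subset\operatorname{cl}E$ be tame and nonempty. For (W), put $M=\emptyset$. For (W₀), suppose that $\sigma(\cdot,(x_1,b_1))\le c$ on $K$, where $(x_1,b_1)\in F$, and put $M=\{(x_1,c-b_1)\}$. Apply Lemma 2.2 to $\{(-a,z)\mid(a,z)\in K\}$ and $M$. We obtain $f\in\mathcal S$ with $a+f(\cdot,z)\ge0$ for all $(a,z)\in K$. In the second case we also have $\alpha(f)\le c$.

Define

$$d(z)=\sup\Big\{\inf_{x\in X}[a(x)+f(x,z)]\ \Big|\ (a,z)\in\operatorname{cl}E\Big\},$$

where $\sup\emptyset=-\infty$. This function is concave and nonnegative on $\pi(K)$, and $d(z)\le\hat b(z)+f(\hat x,z)<+\infty$.

Let $\theta$ be a continuous convex function on $Z$. By Lemma 2.1(b), $d-\theta\le\alpha(f-\theta)$. If (1.2) holds for $f-\theta$ with maximizer $y$, then $\inf_xh_f(x,y)=\alpha(f-\theta)+\theta(Ly)$ is finite. By Lemma 2.1(c), this number is at most $d(Ly)$. So $d-\theta$ attains its maximum at $Ly$.

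Under (ii), this applies to every $\theta\in Z^*$. By Saint Raymond's theorem, $\{d\ge0\}$ is relatively weakly compact. This proves (W).

Under (ii₀), it applies to every $\theta$ that is bounded below. Taking $\theta=\|\cdot\|^2-v$ with $v\in Z^*$, we find that the superlevel sets of $d-\|\cdot\|^2$ are relatively weakly compact. It remains to show that $\pi(K)$ is bounded.

If it is not, some $\eta\in Z^*$ is unbounded above on $\pi(K)$. Let $d(z')$ be finite and $t\in(0,1)$. On $(1-t)z'+t\pi(K)$ we have $d\ge(1-t)d(z')$, and $\eta$ is unbounded above there. Hence

$$\sup\,[d-\exp(-\eta)]=\sup d\in[0,c].$$

The supremum on the left therefore cannot be attained. This is a contradiction for $\theta=\exp(-\eta)$. □

Under a semicontinuity assumption in the perturbed variable, (C) can be replaced by ordinary closedness.

**Theorem 3.2.** *In Theorem 3.1, assume also that $\{z\mid(a,z)\in E\}$ is closed for each $a\in\mathcal A(X)$. Then both equivalences hold with (C) replaced by the condition that*

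$$\bigcup_{y\in B}\operatorname{epi}(h(\cdot,y))^*\times\{Ly\}\quad\text{is closed in }(X^*,w^*)\times\mathbb R\times Z.$$

*Proof.* Closedness implies (C). Conversely, assume (ii₀) and let $(a,z_0)\in\operatorname{cl}E$. For $n>\|\nabla\hat b\|$, put $f_n(x,z)=-a(x)-n\|z-z_0\|$. Then

$$h_{f_n}(\hat x,y)\le\hat b(z_0)-a(\hat x)-(n-\|\nabla\hat b\|)\,\|Ly-z_0\|.$$

Thus $\alpha(f_n)<+\infty$, and $\alpha(f_n)\ge0$ by Lemma 2.1(b). So $h_{f_n}(\cdot,y_n)\ge0$ for some $y_n\in B$. This gives $(a,Ly_n)\in E$, and the displayed inequality gives $Ly_n\to z_0$. Hence $(a,z_0)\in E$. □

For $Z=\{0\}$, the extra assumption and (W) hold trivially, and Theorem 3.2 is exactly [5, Theorem 3.1].

We now drop attainment. By the *symmetric setting* we mean the following:

* $X$ and $Y=Z$ are Banach spaces, and $L=\mathrm{id}$;
* $B$, like $A$, is closed;
* $h$ is real-valued on $A\times B$ and is also upper semicontinuous in $y$.

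In this setting $E$ is closed. For each $x\in A$ the function $h(x,\cdot)$ has a continuous affine majorant, so $F\ne\emptyset$ automatically. Exchanging the variables and changing the sign of $h$ exchanges $E$ and $F$, and preserves tameness and slack.

Call a set *boundedly weakly compact* if it meets each closed ball in a weakly compact set. With $e=(a,y)$ and $m=(x,b)$, consider four obstructions.

* **(G1)** Neither $A$ nor $B$ is boundedly weakly compact.
* **(G2)** There are tame sets $K\subset E$ and $M\subset F$, with $\pi(K)$ and $\pi(M)$ unbounded, and $c>0$ such that $\sigma(e,m)\le c(1+\|x\|+\|y\|)$ on $K\times M$.
* **(G3)** There are a tame set $K\subset E$ with $\pi(K)$ unbounded, a norm bounded sequence $m_n=(x_n,b_n)$ in $F$ such that $(x_n)$ has no weak cluster point, and $c>0$ such that $\sigma(e,m_n)\le c+\|y\|/n$ for all $e\in K$ and all $n$.
* **(G4)** Condition (G3) holds with the roles of the two variables exchanged.

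On tame sets the slack is always $O((1+\|x\|)(1+\|y\|))$, so (G2) asks for a lower order of growth. If $X$ and $Y$ are reflexive, only (G2) can occur.

**Theorem 3.3 (Jointly Stable Minimax Equality).** *In the symmetric setting,* (i) *and* (ii) *below are equivalent:*

(i) *none of (G1)–(G4) holds;*

(ii) *for each $f\in\mathcal S$,*

$$\inf_{x\in A}\sup_{y\in B}\,[f(x,y)+h(x,y)]=\sup_{y\in B}\inf_{x\in A}\,[f(x,y)+h(x,y)].$$

*Proof.* Suppose that (i) holds but that the equality fails for some $f$. By symmetry we may assume that $B$ is boundedly weakly compact. After a translation and the addition of a constant to $f$, we may assume that $0\in B$ and

$$\sup_y\inf_xh_f(x,y)<0<\inf_x\sup_yh_f(x,y).$$

Write $K_r=K(f,r(1+\|\cdot\|))$ and $M_r=M(f,r)$. If every $\pi(K_r)$ were bounded, every $K(f,p)$ would be compact. Since $E$ is closed, Steps 1–3 of the proof of Theorem 3.1 would then give (1.2). So we can fix $r$ with $\pi(K_r)$ unbounded. By (2.1),

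$$\sigma(e,m)\le s(1+\|y\|)+r(1+\|x\|)\quad\text{on }K_r\times M_s.$$

As (G2) fails, every $\pi(M_s)$ is bounded. By tameness, every $M_s$ is bounded.

The Kneser–Fan theorem gives $x_n\in A$ such that $h_f(x_n,y)\le0$ for all $y\in B$ with $\|y\|\le n$. Put $t_n=-h_f(x_n,0)\ge0$. Concavity gives

$$h_f(x_n,y)\le t_n\|y\|/n\qquad(y\in B).$$

We claim that $(t_n)$ is bounded. Fix $x_0\in A$ and $s\ge1$ with $h_f(x_0,\cdot)\le s(1+\|\cdot\|)$ on $B$. Put

$$\lambda_n=n/\max\{n,t_n\},\qquad x_n'=(1-\lambda_n)x_0+\lambda_nx_n.$$

Then $h_f(x_n',\cdot)\le(s+1)(1+\|\cdot\|)$ on $B$. By Lemma 2.1(c), $x_n'\in\pi(M_{s+1})$, so $(x_n')$ is bounded. The function $h_f(\cdot,0)$ is bounded below on bounded sets, and $h_f(x_n',0)\le s-\min\{n,t_n\}$. This proves the claim.

Choose an integer $T\ge1$ with $t_n\le T$ for all $n$. Lemma 2.1(c) gives $m_n=(x_n,b_n)\in F$ with $b_n+f(x_n,\cdot)\le T\|\cdot\|/n$. These points lie in the bounded set $M_T$. A weak cluster point $x$ of $(x_n)$ would satisfy $H_f(x)\le0$, so there is none. By (2.1),

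$$\sigma(e,m_n)\le T\|y\|/n+r(1+\|x_n\|)\qquad(e\in K_r).$$

Hence $K_r$ and $(m_{Tn})$ satisfy (G3), a contradiction.

Conversely, we show that each obstruction produces a gap. By symmetry, (G4) may be omitted. In each case we shall find sequences $e_k=(a_k,y_k)$ and $m_n=(x_n,b_n)$ in tame subsets of $E$ and $F$, and functions $P_k\in\mathcal A(X)$ and $Q_n\in\mathcal A(Y)$, such that

$$\sigma(e_k,m_n)\le Q_n(y_k)-P_k(x_n)\qquad\text{for all }k,n. \tag{3.3}$$

Moreover, $(P_k-\eta(y_k))_k$ and $(Q_n+\xi(x_n))_n$ will be norm bounded for some $\eta\in Y^*$ and $\xi\in X^*$, possibly zero.

The convex hulls of $\{(P_k-a_k,y_k)\}$ and $\{(x_n,Q_n-b_n)\}$ are then tame. By (3.3), the slack between them is nonnegative. Lemma 2.2 therefore gives $f\in\mathcal S$ with $h_f(\cdot,y_k)\ge P_k$ on $A$ and $h_f(x_n,\cdot)\le Q_n$ on $B$. So (ii) fails as soon as

$$\sup_kP_k\ge1\ \text{ on }X,\qquad\inf_nQ_n\le0\ \text{ on }Y. \tag{3.4}$$

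*Case (G1).* The closed convex sets

$$A_r=\{x\in A\mid\|x\|\le r,\ h(x,\cdot)\le r(1+\|\cdot\|)\text{ on }B\},\qquad r\in\mathbb N,$$

cover $A$. By Baire's theorem, some $A_r$ has nonempty interior relative to $A$. It then contains a homothetic copy of each bounded subset of $A$, so it is not weakly compact. By the Eberlein–Šmulian theorem and Lemma 2.1(c), (d), there is a bounded sequence $m_n=(x_n,b_n)$ in $F$ such that $(x_n)$ has no weak cluster point. Symmetrically, there is a bounded sequence $e_k=(a_k,y_k)$ in $E$ such that $(y_k)$ has no weak cluster point.

Apply Lemma 2.3 to $(x_n)$ and $(y_k)$, obtaining $(\xi_k)$ and $(\eta_n)$. Choose $c>0$ with $\sigma(e_k,m_n)\le c$ for all $k,n$, and put

$$P_k=1-(c+1)\xi_k,\qquad Q_n=(c+1)\eta_n.$$

Since $\xi_k(x_n)+\eta_n(y_k)\ge1$, (3.3) holds. Since $0$ is a $w^*$-cluster point of both sequences of functionals, (3.4) holds.

*Case (G3).* Apply Lemma 2.3 to $(x_n)$, obtaining $(\xi_k)$. Passing to a subsequence preserves (G3). For each $n$, apply the sandwich theorem to $\{(y,\sigma(e,m_n))\mid e=(a,y)\in K\}$. It gives $v_n\in Y^*$ with $\|v_n\|\le1/n$ and $\sigma(e,m_n)\le c+v_n(y)$ on $K$.

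Choose $v\in Y^*$ and $e_k\in K$ with $v(y_k)\ge k$, and put

$$P_k=1-(c+1)\xi_k,\qquad Q_n=v_n+(c+1)v/n.$$

Since $\xi_k(x_n)+v(y_k)/n\ge1$, (3.3) holds. As $Q_n\to0$, (3.4) holds as well.

*Case (G2).* Choose $\eta\in Y^*$ and $\xi\in X^*$ unbounded above on $\pi(K)$ and $\pi(M)$, respectively. Select $e_1,m_1,e_2,m_2,\dots$ alternately from $K$ and $M$ so that $\eta(y_k)\ge k$, $\xi(x_n)\ge n$, and

$$\eta(y_k)\ge2c(1+\|x_n\|)\ \text{ for }n<k,\qquad\xi(x_n)\ge2c(1+\|y_k\|)\ \text{ for }k\le n.$$

The sandwich theorem gives $v_n\in Y^*$ and $w_k\in X^*$, of norm at most $c$, such that for all $k,n$

$$\sigma(e_k,m_n)\le c(1+\|x_n\|)+v_n(y_k),\qquad\sigma(e_k,m_n)\le c(1+\|y_k\|)+w_k(x_n).$$

Using the first inequality for $n<k$ and the second for $k\le n$, we obtain

$$\sigma(e_k,m_n)\le v_n(y_k)+w_k(x_n)+\eta(y_k)+\xi(x_n).$$

This is (3.3) for

$$P_k=\eta(y_k)-w_k-2\xi,\qquad Q_n=v_n+2\eta-\xi(x_n).$$

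Here $\sup_kP_k\equiv+\infty$ and $\inf_nQ_n\equiv-\infty$, so (3.4) holds. □

The following examples show the roles of the conditions and assumptions.

**Example 3.4.** Let $A=B=\mathbb R$, $L=\mathrm{id}$ and $h(x,y)=xy$. By Fenchel duality, (1.2) holds for each separated perturbation $f_1(x)-f_2(y)$ with $f_1,f_2$ finite and convex. In particular, $h$ is globally stable in the sense of [5]. However, $E$ contains the tame line $\{(a,y)\mid a(x)=yx\text{ for all }x\}$, so (W) fails. For $f(x,y)=x+y-xy$, the upper and lower values are $+\infty$ and $-\infty$.

**Example 3.5.** Let $X=\ell^1$, let $A$ be its positive cone, and let $B=Y=Z=\ell^2$ and $L=\mathrm{id}$. Let $(v_n)$ be a sequence of finitely supported vectors that is dense in the unit sphere of $\ell^2$. Put

$$h(x,y)=-\sum_nx_n\langle v_n,y\rangle^2.$$

The set $E$ is closed. If $K\subset E$ is tame, evaluation at the unit vectors of $\ell^1$ gives $\|y\|^2\le C(1+\|y\|)$ on $\pi(K)$. So (W) holds and $h$ is jointly stable. Yet each $-h(x,\cdot)$ is the quadratic form of a compact operator, so $\{y\mid h(x,y)\ge\gamma\}$ is unbounded for all $x\in A$ and $\gamma<0$. Thus (W) does not require the classical compactness of the level sets of one section, as in [13].

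Now replace $X$ by its dense subspace of finitely supported sequences. The set $E$ is still closed, and (W) still holds. Let $f(x,y)=\langle v,y\rangle$, where $v\in\ell^2$ has infinite support. The lower value is $0$. The upper value is $+\infty$, because $v$ is not in the span of finitely many $v_n$. So the assumption on the spaces in Theorem 3.1 cannot be omitted.

**Example 3.6.** Let $X=\{0\}$, $B=(0,1]\subset\mathbb R$, $L=\mathrm{id}$ and $h(0,y)=\sqrt y$. The sum of $\sqrt y$ and any finite concave function on $\mathbb R$ attains its maximum on $B$, so $h$ is jointly stable. But $(0,0)\in\operatorname{cl}E\setminus E$. So the extra assumption in Theorem 3.2 cannot be omitted.

**Example 3.7.** Let $A=B=[0,\infty)$, $L=\mathrm{id}$ and $h(x,y)=y(x-\sqrt x)$. Since $-y/4\le h(x,y)\le xy$, both $E$ and $F$ contain tame rays with unbounded projections. In particular, (W) fails.

Suppose that (G2) holds. The closures of $K$ and $M$ then contain rays with directions $(a_\infty,1)$ and $(1,b_\infty)$, where $a_\infty(x)\le x-\sqrt x$ and $b_\infty(y)\ge y$ on $[0,\infty)$. Thus $\nabla a_\infty<1\le\nabla b_\infty$. At parameter $t$ on both rays the slack is $t^2(\nabla b_\infty-\nabla a_\infty)+O(t)$, contradicting (G2). By Theorem 3.3, the minimax equality holds for every $f\in\mathcal S$, although the compactness condition fails in both variables.

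## 4 Applications

We begin with programs whose objective is uncertain. For $Z=\{0\}$, the next result reduces to [5, Theorems 4.1 and 4.3]. For robust duality under closed cone conditions, see [9].

**Theorem 4.1 (Jointly Stable Lagrangian Duality and Farkas' Lemma).** *Let $X$ be a Fréchet space, or let $\dim Z<\infty$. Let $W\subset Z$ be nonempty, closed and convex, and let $\varphi:X\to\mathbb R\cup\{+\infty\}$ be proper, lower semicontinuous and convex. Let $S$ be a closed convex cone in a locally convex space $V$, with dual cone $S^+$. Let $g:X\to V$ be continuous and $S$-convex, with $g(\hat x)\in-S$ for some $\hat x\in\operatorname{dom}\varphi$. Then* (i)–(iii) *are equivalent:*

(i) *$\operatorname{epi}\varphi^*+\bigcup_{\lambda\in S^+}\operatorname{epi}(\lambda\circ g)^*$ is $w^*$-closed, and $W$ is weakly compact;*

(ii) *for each $f\in\mathcal S$,*

$$\inf_{x\in g^{-1}(-S)}\ \sup_{w\in W}\,[\varphi(x)+f(x,w)]=\max_{\lambda\in S^+,\ w\in W}\ \inf_{x\in X}\,[\varphi(x)+(\lambda\circ g)(x)+f(x,w)];$$

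(iii) *for each $f\in\mathcal S$ with $\varphi+\sup_{w\in W}f(\cdot,w)\ge0$ on $g^{-1}(-S)$, there are $\lambda\in S^+$ and $w\in W$ with $\varphi+\lambda\circ g+f(\cdot,w)\ge0$ on $X$.*

*Proof.* Take $A=X$, $B=S^+\times W$, $L(\lambda,w)=w$ and $h(x,(\lambda,w))=\varphi(x)+(\lambda\circ g)(x)$. Since $\lambda\circ g$ is continuous, the conjugate sum rule [19] gives $E=E_0\times W$, where $E_0$ is the first set in (i). So Theorem 3.2 applies, and (i) implies (ii). Clearly (ii) implies (iii).

Assume (iii). Applying it to $f-\alpha(f)$ whenever $\alpha(f)$ is finite gives statement (ii₀) of Theorem 3.1. Hence $E$ is closed and (W₀) holds. For $a\in E_0$, the set $\{a\}\times W$ is tame and has constant slack against $(\hat x,\varphi(\hat x))\in F$. So $W$ is weakly compact, and (i) follows. □

When $A$ has an interior point, the behaviour in the first part of Example 3.5 is impossible. We then obtain a converse of inf-sup theorems of Moreau's type [13].

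**Corollary 4.2.** *In the symmetric setting, let $x_0\in\operatorname{int}A$. Then (1.2) holds for each $f\in\mathcal S$ if and only if*

$$\{y\in B\mid h(x_0,y)+v(y)\ge\gamma\}$$

*is weakly compact for all $v\in Y^*$ and $\gamma\in\mathbb R$.*

*Proof.* Since $E$ is closed, it suffices to show that the stated condition is equivalent to (W).

Let $K\subset E$ be tame. The sandwich theorem gives $v\in Y^*$ and $c\in\mathbb R$ with $-a(x_0)\le c+v(y)$ for all $(a,y)\in K$. So $\pi(K)$ lies in one of the displayed sets, and the condition implies (W).

Conversely, each displayed set is closed and convex, and lies in $\pi(K)$ for the convex set

$$K=\{(a,y)\in E\mid a(x_0)+v(y)\ge\gamma-1\}.$$

The function $\sup_{y\in B}h(\cdot,y)/(1+\|y\|)$ is lower semicontinuous, convex and finite on $A$. It is therefore bounded above near $x_0$. By (2.2), $K$ is tame, so (W) implies the condition. □

**Theorem 4.3 (Converse of the Kneser–Fan Theorem).** *In the symmetric setting, suppose that $h=0$ on $A\times B$, or that $A$ and $B$ are both bounded. Then* (i) *and* (ii) *are equivalent:*

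(i) *$A$ or $B$ is weakly compact;*

(ii) *for each $f\in\mathcal S$,*

$$\inf_{x\in A}\sup_{y\in B}\,[f(x,y)+h(x,y)]=\sup_{y\in B}\inf_{x\in A}\,[f(x,y)+h(x,y)].$$

*Proof.* The Kneser–Fan theorem shows that (i) implies (ii).

Suppose that neither set is weakly compact. If both are bounded, (G1) holds. Otherwise $h=0$, and the slack vanishes between the tame sets $\{0\}\times B\subset E$ and $A\times\{0\}\subset F$. If both sets are unbounded, this gives (G2). If exactly one is bounded, the Eberlein–Šmulian theorem gives (G3) or (G4). In every case (ii) fails by Theorem 3.3. □
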